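\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\kl}{\mathrm{kl}}

\title{The Price of Learning a Sharpe Ratio: Tight Bounds in the Horizon and the Regularizer for Bandits with Bounded Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sharpe ratio (SR) rates a reward stream by its mean relative to its volatility. To optimize it in a multi-armed bandit, Khurshid, Abdulla and Ghatak introduce a regularizer $L$, pass from $\mu/(L+\sigma)$ to the regularized square SR (RSSR) $\mu^2/(L+\sigma^2)$, and bound a regret that charges each play its gap. We determine how far this approach can go. Take $K\ge2$ arms with i.i.d.\ rewards in a fixed interval $[l,u]\subset[0,\infty)$ and a horizon $n\ge K$ that exceeds an absolute constant. Let $L\le u-l$ for the SR and $L\le(u-l)^2$ for the RSSR. In the minimax sense, the expected ratio realized by the player's own rewards falls short of the best arm's ratio by $\Theta(\min\{L^{-1},L^{-2}(K/n)^{1/4}\})$ for the SR, and by $\Theta(\min\{L^{-1},L^{-5/3}(K/n)^{1/3}\})$ for the RSSR. We find, up to constants, the whole trade-off between this shortfall and the regret. For fixed $K$ and $L$, a uniform regret guarantee $C\sum_i\log n/\Delta_i$ raises the best worst-case shortfall to order $1/\sqrt{\log n}$ for the SR and $1/\log n$ for the RSSR. The best asymptotic constant $C$ for the RSSR is $(27/128+o(1))u^4(u-l)^2/L^3$ as $L\to0$, and for small $L$ no policy meets the regret bound stated for \texttt{UCB-RSSR}. We also obtain tight rates without regularization, and the optimal power of $L$ in best arm identification.
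\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB), a player repeatedly chooses one of $K$ arms and observes only the reward of that arm. An investor who faces such a choice cares about the variability of the rewards as well as their size, and the Sharpe ratio (SR) is the usual way to combine the two.

Khurshid, Abdulla and Ghatak \cite{KAG} study this problem for bounded rewards. They define the empirical SR of a policy from its entire reward sequence, with a regularizer $L$ in the denominator. They then make two substitutions. The SR is replaced by ratios that involve the variance, and the empirical ratio of the policy is replaced by a regret that adds up the gaps of the arms played. We show that each substitution changes the minimax rate. We also show that small regret and a good empirical ratio are conflicting goals, and we determine the role of $L$ in both.

\subsection{Main Technical Challenges}
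\begin{itemize}
\item The empirical ratio is not additive over time. Mixing two arms with different means creates variance, even when their ratios agree.
\item The standard deviation is not a Lipschitz function of the variance. A lower bound on the expected amount of exploration is therefore not enough, and fluctuations must be controlled at the level of the standard deviation for every adaptive policy.
\item The worst dependence on $L$ comes from arms that are almost constant but make rare large jumps. Hard instances must place such arms at distant means and keep their ratios nearly tied.
\end{itemize}

\subsection{Related Work}
\textbf{On SR and variance estimation:} Maurer and Pontil \cite{MP} proved that the sample standard deviation of bounded variables is sub-Gaussian, and we use their inequality. Sharper intervals for the variance appear in \cite{MR}. The concentration bounds for ratios in \cite{KAG} are path-dependent. The later bound in \cite{KGA} has a constant that depends on the distribution.

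\textbf{On bandit algorithms for risk-adjusted rewards:} Zimin et al.\ \cite{ZIC} study the additive regret for functions of the mean and variance. Chang \cite{Chang} obtains its optimal instance-dependent asymptotics for continuous criteria and arms with bounded densities. Cassel et al.\ \cite{CMZ} and Shah et al.\ \cite{SKG} evaluate the whole reward sequence, as we do, and obtain a shortfall of order $\log n/n$ on a fixed regular instance. Their constants depend on the instance, so these bounds do not give the worst case.

The closest results concern the mean-variance criterion. Sani et al.\ \cite{SLM} observed that switching between arms creates variance and can defeat an optimistic policy. They obtained the rate $n^{-1/3}$ by exploring and then committing, and Vakili and Zhao \cite{VZ} proved a lower bound of that order. We use the same mechanism, and our exponent $1/3$ for the RSSR is the analogue of theirs. To our knowledge, the exponent $1/4$ for the SR, the joint dependence on $K$ and $L$, and the trade-off over all policies are new. A different trade-off, between regret and instability, is studied in \cite{WYZ}. For adversarial rewards, the shortfall does not vanish \cite{EKW}.

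\textbf{On bandit algorithms for BAI:} For best arm identification (BAI) with a fixed budget, \cite{KAG} adapts sequential halving \cite{KKS} to the RSSR. For means, the logarithmic factor in the exponent of that method is unavoidable in general \cite{CL}. We address only the dependence on $L$.

\subsection{Contributions and organisation}
\begin{itemize}
\item Section~\ref{sec:form} defines the three ratios of \cite{KAG} and states our standing assumptions.
\item Section~\ref{sec:log} finds the best constant in the logarithmic regret bound. The answer is exact for the SR with $2L^2\le u(u-l)$, and asymptotically exact as $L\to0$ for the other two ratios.
\item Section~\ref{sec:main} contains the main result, the trade-off between the regret and the empirical ratio up to absolute constants. It also gives the cost of a logarithmic guarantee.
\item Section~\ref{sec:zero} shows that every policy can be forced to incur volatility of order $(K/n)^{1/4}$ although a riskless arm is present, and that this order is tight.
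\item Section~\ref{sec:bai} treats BAI. Section~\ref{sec:num} gives a two-armed counterexample to Theorems~3 and~5 of \cite{KAG}.
\end{itemize}

\section{Problem Formulation}\label{sec:form}

There are $K\ge2$ arms. Arm $i$ yields i.i.d.\ rewards in a known interval $[l,u]$, with mean $\mu_i$ and standard deviation $\sigma_i$, independently of the other arms. We assume $0\le l<u$ and put $w=u-l$. An \emph{instance} is a choice of the $K$ reward laws. A policy $\pi$ plays arm $\pi(t)$ at time $t$. It may be randomized and may depend on the horizon $n$. The number of plays of arm $i$ up to time $t$ is $s_i(t)$.

The three criteria of \cite{KAG} have the form
\[
g(\mu,\sigma)=\frac{\mu^j}{L+\sigma^\alpha},\qquad
(j,\alpha)=\begin{cases}(1,1)&\text{SR},\\(1,2)&\text{SR-like},\\(2,2)&\text{RSSR}.\end{cases}
\]
We use the abbreviations
\[
G=\frac{u^j}{L},\qquad \lambda=\frac{L^{1/\alpha}}{w},\qquad \xi=\frac1{\lambda^2}\sqrt{\frac Kn}.
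\]
Here $G$ is the largest possible value of $g$, and $\lambda$ measures the regularizer against the range of the rewards. Except in Section~\ref{sec:zero}, we assume throughout that
\[
0<\lambda\le1 .
\]
The symbol $\asymp$ denotes equality up to absolute positive factors. We have not optimized these factors or the absolute threshold $n_0$ below.

\begin{remark}
The criteria need not select the same arm. For $L=0.05$, the SR prefers $(\mu,\sigma)=(1,0)$ to $(1.5,0.1)$, and the RSSR prefers the second arm. Each criterion is therefore compared with its own best arm.
\end{remark}

\subsection{Regret, Realized regret and Probability of error}
Let $g_i=g(\mu_i,\sigma_i)$, $g_*=\max_ig_i$ and $\Delta_i=g_*-g_i$.

\textbf{Regret:} As in \cite{KAG}, $\R_\pi(n)=\sum_i\Delta_i\,\E[s_i(n)]$.

\textbf{Realized regret:} Let $\bar X_\pi(n)$ and $\bar V_\pi(n)$ be the empirical mean and variance of the $n$ rewards that the player receives. The shortfall of the empirical ratio is
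\[
\T_\pi(n)=g_*-\E\Big[g\Big(\bar X_\pi(n),\sqrt{\bar V_\pi(n)}\Big)\Big].
\]
Empirical variances use the sample size as divisor. The divisor $n-1$ would change $\T_\pi(n)$ by at most $G/n$.

\textbf{Probability of error:} In BAI the best arm is unique, and $e_n$ is the probability of recommending another arm after $n$ plays. With the arms sorted by decreasing value, $H_2=\max_{i\ge2}i/\Delta_i^2$.

\subsection{Benchmarks}
Theorems~3 and~5 of \cite{KAG} (we refer to the arXiv version of June 2024) state the following bound for the SR-like ratio and the RSSR, on every instance with $l>0$:
\begin{equation}\label{eq:claim}
\R_\pi(n)\le\sum_{i:\Delta_i>0}\left[\max\left\{\frac{18\log n}{L^2},\frac{8\log n}{\Delta_i\big(\mu_{i,4}+(\sigma_i^2+L)^2\big)}\right\}+\Big(1+\frac{\pi^2}{3}\Big)\Delta_i\right].
\end{equation}
Here $\mu_{i,4}$ is the fourth central moment. We call a policy \emph{logarithmic} if there are $C$ and $n_1$, possibly depending on $K,L,l,u$, such that
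\begin{equation}\label{eq:logpol}
\R_\pi(n)\le C\sum_{i:\Delta_i>0}\frac{\log n}{\Delta_i}\qquad\text{for all instances and all }n\ge n_1.
\end{equation}
Since $\Delta_i\le G$, any bound of the shape \eqref{eq:claim} implies \eqref{eq:logpol}, whatever its numerical constants and powers of $L$.

\section{Ratio Estimate and Logarithmic Regret}\label{sec:log}

Let $M_1=1$ and $M_2=3\sqrt3/8$, and define
\[
\Lambda_0=\frac{M_\alpha G}{\lambda},\qquad \Lambda=\Lambda_0+\frac{jGw}{u}.
\]
Then $\Lambda\le(1+4\lambda)\Lambda_0$ and $\Lambda\le3G/\lambda$. Write $\bar g_{i,k}$ for $g$ evaluated at the empirical mean and standard deviation of the first $k$ rewards of arm $i$.

\begin{theorem}[\textbf{Bound}]\label{th:bound}
For all $k\ge1$ and $\epsilon>0$,
\[
\Prb(\bar g_{i,k}\le g_i-\epsilon)\le2e^{-2k\epsilon^2/\Lambda^2},\qquad
\Prb(|\bar g_{i,k}-g_i|\ge\epsilon)\le5e^{-k\epsilon^2/(2\Lambda^2)}.
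\]
For the SR with $2L^2\le uw$, the first bound holds with $\Lambda_0$ in place of $\Lambda$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:bound}.\end{proof}

Let $C^*$ be the infimum of the constants $C$ for which some policy satisfies
\[
\limsup_{n\to\infty}\frac{\R_\pi(n)}{\log n}\le C\sum_{i:\Delta_i>0}\frac1{\Delta_i}\qquad\text{on every instance}.
\]

\begin{theorem}[\textbf{Regret}]\label{th:const}
We have $(1-4\lambda^2)\Lambda_0^2/2\le C^*\le(1+4\lambda)^2\Lambda_0^2/2$. Thus, for the SR-like ratio and the RSSR,
\[
C^*=\Big(\frac{27}{128}+o(1)\Big)\frac{u^{2j}w^2}{L^3}\qquad\text{as }L\to0.
\]
For the SR with $2L^2\le uw$, we have $C^*=u^2w^2/(2L^4)$ exactly. The lower bounds are approached by instances with arbitrarily small gaps.
\end{theorem}
\begin{proof}See Appendix~\ref{app:const}.\end{proof}

When all gaps are at most $4/9$, the bound \eqref{eq:claim} would give the constant $8/L^2$. For every fixed $[l,u]$ and all sufficiently small $L$, no policy can therefore satisfy it.

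\section{Maximizing the Realized Ratio: \texttt{Pilot-Commit}}\label{sec:main}

\subsection{\texttt{Pilot-Commit} Algorithm}
We keep the pilot fraction $\delta_{\rm P}=N/n$ of \cite{KAG}, but the pilot is adaptive and all exploration ends with it. Algorithm~\ref{alg:pc} runs a version of MOSS \cite{AB} for $N$ rounds. It then commits to an arm drawn from the empirical distribution of its plays, a rule analysed in \cite{BMS}. An unplayed arm has index $+\infty$. Otherwise, let $k$ be the largest power of two not exceeding the number of plays of arm $i$. Its index is
\begin{equation}\label{eq:index}
B_{i,k}=\bar g_{i,k}+\Lambda\sqrt{\frac2k\log_+\frac{N}{Kk}},\qquad \log_+=\max\{\log,0\}.
\end{equation}

\begin{algorithm}[ht]
\caption{\texttt{Pilot-Commit}}\label{alg:pc}
\textbf{Input}: $K,n,\Lambda$ and an integer $N$ with $K\le N\le n$
\begin{algorithmic}[1]
\FOR{$t=1,\dots,N$}
\STATE Play an arm with the largest index \eqref{eq:index}.
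\ENDFOR
\STATE Draw $U$ uniformly from $\{1,\dots,N\}$ and set $J=\pi(U)$.
\STATE Play $J$ at times $N+1,\dots,n$.
\end{algorithmic}
\end{algorithm}

\subsection{The optimal trade-off}
With suprema taken over all instances, define
\[
\R^*=\inf_\pi\sup\R_\pi(n),\qquad
\T^*(r)=\inf\big\{\sup\T_\pi(n):\ \pi\text{ satisfies }\sup\R_\pi(n)\le rGn\big\}.
\]
Thus $\T^*(\infty)$ is the minimax realized regret.

\begin{theorem}[\textbf{Realized regret}]\label{th:main}
There are absolute constants $n_0$ and $C_0$ such that, for each of the three criteria, $K\ge2$, $n\ge\max\{K,n_0\}$ and $0<\lambda\le1$,
\begin{align}
\R^*&\asymp Gn\min\{1,\lambda\xi\},\label{eq:Rstar}\\
\T^*(r)&\asymp G\min\Big\{1,\ \xi^{\frac{\alpha}{\alpha+1}}+\Big(\frac\xi r\Big)^{\alpha}\Big\}\qquad\text{for all }r\in[C_0\lambda\xi,\infty].\label{eq:Tstar}
\end{align}
\texttt{Pilot-Commit} attains each upper bound with a suitable $N$.
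\end{theorem}
\begin{proof}See Appendices~\ref{app:tools}--\ref{app:main}.\end{proof}

By \eqref{eq:Rstar}, the range of $r$ in \eqref{eq:Tstar} covers every feasible budget up to a constant factor when $\lambda\xi\le1$. Table~\ref{tab} gives the rates in the original units.

\begin{table}[ht]\centering
\begin{tabular}{lccc}\toprule
&$C^*$ as $L\to0$&order of $\R^*$&order of $\T^*(\infty)$\\\midrule
SR&$\frac12u^2w^2L^{-4}$&$uwL^{-2}\sqrt{Kn}$&$uwL^{-2}(K/n)^{1/4}$\\[3pt]
SR-like&$\frac{27}{128}u^2w^2L^{-3}$&$uwL^{-3/2}\sqrt{Kn}$&$uw^{4/3}L^{-5/3}(K/n)^{1/3}$\\[3pt]
RSSR&$\frac{27}{128}u^4w^2L^{-3}$&$u^2wL^{-3/2}\sqrt{Kn}$&$u^2w^{4/3}L^{-5/3}(K/n)^{1/3}$\\\bottomrule
\end{tabular}
\caption{Optimal rates. The last two columns are to be capped at $Gn$ and $G$, respectively.}\label{tab}
\end{table}

For the RSSR, the regret is a small fraction of its maximum once $n\gg Kw^2/L$, whereas the realized regret requires $n\gg Kw^4/L^2$. Taking $r=C_0\lambda\xi$ shows that a policy with minimax-order regret has worst-case realized regret of order $G$, however long the horizon. Logarithmic guarantees are almost as costly.

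\begin{theorem}[\textbf{Logarithmic policies}]\label{th:logpol}
Fix $K,L,l,u$. Every logarithmic policy has $\sup\T_\pi(n)=\Omega((\log n)^{-\alpha/2})$ as $n\to\infty$. Some logarithmic policy has $\sup\T_\pi(n)=O((\log n)^{-\alpha/2})$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:logpol}.\end{proof}

Correcting the constants in \eqref{eq:claim} therefore cannot lead to a polynomial worst-case rate for the empirical ratio.

\section{Maximizing SR without Regularization}\label{sec:zero}

Now let $L=0$. A \emph{riskless} arm, one with a constant positive reward, has infinite SR. We therefore work with the reciprocal $\sigma/\mu$.

\begin{theorem}[\textbf{Volatility floor}]\label{th:floor}
There are absolute constants $c,C,n_0>0$ such that the following hold for $K\ge2$ and $n\ge\max\{K,n_0\}$.
\begin{enumerate}
\item For every policy there is an instance with a riskless arm on which
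\[
\Prb\Big(\sqrt{\bar V_\pi(n)}\ge cw(K/n)^{1/4}\Big)\ge\frac13 .
\]
\item If $l>0$, some policy satisfies, on every instance,
\[
\E\bigg[\frac{\sqrt{\bar V_\pi(n)}}{\bar X_\pi(n)}\bigg]\le\min_i\frac{\sigma_i}{\mu_i}+C\,\frac{uw}{l^2}\Big(\frac Kn\Big)^{1/4}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:floor}.\end{proof}

For fixed $0<l<u$, the minimax excess of the reciprocal SR is thus of order $(K/n)^{1/4}$. Even when a riskless arm is present, no policy can secure an empirical SR of larger order than $(n/K)^{1/4}$ with probability above $2/3$.

\section{Best Arm Identification}\label{sec:bai}

The algorithm \texttt{SHSR} of \cite{KAG} has $R=\lceil\log_2K\rceil$ phases. In a phase with active set $\mathcal A$, it plays each active arm $\lfloor n/(|\mathcal A|R)\rfloor$ times and keeps the $\lceil|\mathcal A|/2\rceil$ arms with the largest empirical ratios. It can be run with any of the three criteria.

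\begin{theorem}[\textbf{Pe}]\label{th:bai}
If $n\ge KR$, then \texttt{SHSR} satisfies
\[
e_n\le10KR\exp\Big(-\frac{n}{32\Lambda^2H_2R}\Big).
\]
Conversely, there is an absolute constant $C$ such that, for every $H\ge CK/G^2$ and every policy, some instance with $H_2\le H$ has
\[
e_n\ge\frac14\exp\Big(-\frac{Cn}{\Lambda^2H}\Big).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:bai}.\end{proof}

For the RSSR, the optimal worst-case exponent is therefore proportional to $L^3$, up to the factor $R$. The path-dependent exponent for \texttt{SHSR} in \cite{KAG} is $O(L^4)$ when $l>0$ and the empirical variances are $O(L)$. In this regime it can be improved by exactly one power of $L$.

\section{Numerical Example}\label{sec:num}

Take $[l,u]=[1,2]$ and $L=0.05$. Two arms pay $1$ with probabilities $p=0.010$ and $q=0.011$, and pay $2$ otherwise. The gap is $1.128\ldots$ for the RSSR and $0.550\ldots$ for the SR-like ratio. In both cases \eqref{eq:claim} reads $\R_\pi(n)\le7200\log n+O(1)$.

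The Bernoulli divergence satisfies $\kl(q,p)\le(q-p)^2/(2p(1-p))=1/19800$. Consider any policy with $O(\log n)$ regret on each instance. By \eqref{eq:LR} below, $\liminf\R_\pi(n)/\log n$ on this instance exceeds $22000$ for the RSSR and $10800$ for the SR-like ratio. Hence no policy satisfies \eqref{eq:claim} on all instances.

\section{Conclusion and Future work}

For bounded rewards and $\lambda\le1$, the regret per round, the realized RSSR regret and the realized SR regret have minimax exponents $1/2$, $1/3$ and $1/4$ in $K/n$. Their dependence on $L$ is also determined, and the pilot fraction moves a single algorithm along the optimal trade-off.

Our hard instances for the SR contain an almost riskless arm. We have not determined the rates under a lower bound on all volatilities or an upper bound on the kurtosis. The leading constants in Theorem~\ref{th:main} also remain open.

\begin{thebibliography}{99}\small
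\bibitem{AB} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
\bibitem{ACFS} P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.} 32, 2002.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BMS} S. Bubeck, R. Munos and G. Stoltz. Pure exploration in finitely-armed and continuous-armed bandits. \emph{Theoret. Comput. Sci.} 412, 2011.
\bibitem{CL} A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. COLT, 2016.
\bibitem{CMZ} A. Cassel, S. Mannor and A. Zeevi. A general framework for bandit problems beyond cumulative objectives. \emph{Math. Oper. Res.}, 2023. arXiv:1806.01380.
\bibitem{Chang} J. Q. L. Chang. Asymptotic optimality of Thompson sampling for risk-averse bandits with sub-Gaussian rewards. arXiv:2606.09191, 2026.
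\bibitem{EKW} E. Even-Dar, M. Kearns and J. Wortman. Risk-sensitive online learning. ALT, 2006.
\bibitem{EMM} E. Even-Dar, S. Mannor and Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. COLT, 2002.
\bibitem{H} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{KKS} Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. ICML, 2013.
\bibitem{KAG} S. Khurshid, M. S. Abdulla and G. Ghatak. Optimizing Sharpe ratio: risk-adjusted decision-making in multi-armed bandits. arXiv:2406.06552, 2024.
\bibitem{KGA} S. Khurshid, G. Ghatak and M. S. Abdulla. Variance-optimal arm selection: misallocation minimization and best arm identification. arXiv:2505.11985, 2025.
\bibitem{LR} T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. \emph{Adv. Appl. Math.} 6, 1985.
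\bibitem{LS} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{MR} D. Martinez-Taboada and A. Ramdas. Sharp empirical Bernstein bounds for the variance of bounded random variables. arXiv:2505.01987, 2025.
\bibitem{MP} A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. COLT, 2009.
\bibitem{O} M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. \emph{Ann. Inst. Statist. Math.} 10, 1958.
\bibitem{SLM} A. Sani, A. Lazaric and R. Munos. Risk-aversion in multi-armed bandits. NIPS, 2012.
\bibitem{SKG} M. T. Shah, S. Khurshid and G. Ghatak. Order optimal regret bounds for Sharpe ratio optimization under Thompson sampling. arXiv:2508.13749, 2025.
\bibitem{VZ} S. Vakili and Q. Zhao. Risk-averse multi-armed bandit problems under mean-variance measure. \emph{IEEE J. Sel. Topics Signal Process.} 10, 2016.
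\bibitem{WYZ} K. Wang, Y. Ye and H. Zhong. Toward the optimal regret-instability trade-off in multi-armed bandits. arXiv:2608.17841, 2026.
\bibitem{ZIC} A. Zimin, R. Ibsen-Jensen and K. Chatterjee. Generalized risk-aversion in stochastic multi-armed bandits. arXiv:1405.0833, 2014.
\end{thebibliography}

\appendix

\section{Preliminaries and Proof of Theorem~\ref{th:bound}}\label{app:bound}

\textbf{Normalization.} Replace each reward $X$ by $Y=(u-X)/w\in[0,1]$. Write $m$ and $v$ for the mean and standard deviation of $Y$, and let $\eta=w/u\le1$. Then $g=Gf(m,v)$, where
\[
f(m,v)=\frac{(1-\eta m)^j}{1+(v/\lambda)^\alpha}\in[0,1].
\]
The function $f$ is nonincreasing in both arguments. The largest absolute slope of $x\mapsto1/(1+x^\alpha)$ on $[0,\infty)$ is $M_\alpha$. It occurs at $x=0$ for $\alpha=1$ and at $x=1/\sqrt3$ for $\alpha=2$. Hence $|\partial_vf|\le M_\alpha/\lambda$ and $|\partial_mf|\le j\eta$, so $h=Gf$ satisfies
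\begin{equation}\label{eq:lip}
|h(m,v)-h(m',v')|\le\Lambda\max\{|m-m'|,|v-v'|\}\quad\text{on }[0,1]\times[0,\tfrac12].
\end{equation}

\textbf{Change of measure.} We use three standard facts \cite[Chapters 14--15]{LS}. Suppose that two instances differ only in arm $i$, with laws $\nu_i$ and $\nu_i'$. The divergence between the laws $\Prb,\Prb'$ of the history, including the policy's random seed, is $\mathrm{KL}=\E[s_i(n)]\,\mathrm{KL}(\nu_i,\nu_i')$. For every event $E$, Pinsker's inequality gives $|\Prb(E)-\Prb'(E)|\le\sqrt{\mathrm{KL}/2}$. The Bretagnolle--Huber inequality gives $\Prb(E)+\Prb'(E^c)\ge\frac12e^{-\mathrm{KL}}$.

The first lemma collects known inequalities. All its bounds, and those of Theorem~\ref{th:bound}, are continuous in the deviation, so strict and weak inequalities in the events are interchangeable.

\begin{lemma}\label{le:conc}
Let $\hat m,\hat v$ be the empirical mean and standard deviation of $k$ i.i.d.\ copies of $Y$, and let $x>0$. Each of the events
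\[
\hat m\ge m+x,\qquad \hat m\le m-x,\qquad \hat m\ge m+2vx+\tfrac23x^2,\qquad \hat v\ge v+x
\]
has probability at most $e^{-2kx^2}$. Also $\Prb(\hat v\le v-x)\le2e^{-kx^2/2}$.
\end{lemma}
\begin{proof}
The first two bounds are Hoeffding's \cite{H}. The third is Bernstein's inequality $\Prb(\hat m-m\ge v\sqrt{2t/k}+t/(3k))\le e^{-t}$ \cite[Theorem 2.10]{BLM} with $t=2kx^2$.

For the fourth, $\hat v^2\le\frac1k\sum_t(Y_t-m)^2$, which is an average of $[0,1]$ variables with mean $v^2$. We may assume $v>0$ and $v+x\le1$. Hoeffding's bound in its relative entropy form gives the probability at most $\exp(-k\,\kl((v+x)^2,v^2))$. It remains to use $\kl(q,p)\ge q\log(q/p)-q+p\ge2(\sqrt q-\sqrt p)^2$ for $q\ge p$, as in \cite{O}.

For the last bound we may assume $x\le v\le1/2$ and $k\ge2$. Let $V=k\hat v^2/(k-1)$. Theorem~10 of \cite{MP} states that $\Prb(v-\sqrt V>y)\le e^{-(k-1)y^2/2}$ for $y>0$. Since $\sqrt{1-1/k}\ge1-1/k$, the event $\hat v\le v-x$ implies $v-\sqrt V\ge\sqrt{k/(k-1)}\,(x-\frac1{2k})$. Its probability is thus at most $\exp(-\frac k2(x-\frac1{2k})_+^2)\le e^{x/2}e^{-kx^2/2}\le2e^{-kx^2/2}$.
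\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bound}]
Put $x=\epsilon/\Lambda$. By monotonicity and \eqref{eq:lip}, $\bar g_{i,k}<g_i-\epsilon$ requires $\hat m>m+x$ or $\hat v>v+x$. This gives the first bound. The second follows from \eqref{eq:lip} and
\begin{equation}\label{eq:two}
\Prb\big(\max\{|\hat m-m|,|\hat v-v|\}\ge x\big)\le5e^{-kx^2/2}.
\end{equation}
For the SR, $f=\lambda(1-\eta m)/(\lambda+v)$, and $2L^2\le uw$ means $2\eta\lambda^2\le1$. For any $x>0$, with probability at least $1-2e^{-2kx^2}$ we have $\hat v\le v+x$ and $\hat m\le m+2x(v+x)$. In that case
\[
f(m,v)-f(\hat m,\hat v)\le\frac{x+2\eta\lambda x(v+x)}{\lambda+v+x}
=\frac x\lambda\cdot\frac{\lambda+2\eta\lambda^2(v+x)}{\lambda+v+x}\le\frac x\lambda .
\]
Take $x=\epsilon/\Lambda_0$.
\end{proof}

\section{Proof of Theorem~\ref{th:const}}\label{app:const}

\textbf{Upper bound.} Let $\Lambda'\in\{\Lambda,\Lambda_0\}$ be a constant for which the first bound of Theorem~\ref{th:bound} holds. Play each arm once. Afterwards play an arm maximizing $\bar g_{i,k}+\Lambda'\sqrt{\log n/(2k)}$, where $k$ is its current number of plays.

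Fix an optimal arm, a suboptimal arm $i$ and $0<\epsilon<\Delta_i/2$. The index of the optimal arm ever falls below $g_*-\epsilon$ with probability at most
\[
\sum_{k\ge1}\frac2ne^{-2k\epsilon^2/\Lambda'^2}\le\frac{\Lambda^2}{n\epsilon^2}.
\]
If it does not, a $(k+1)$-th play of arm $i$ requires $\bar g_{i,k}>g_i+\epsilon$ or $k\le\Lambda'^2\log n/(2(\Delta_i-2\epsilon)^2)$. Summing the second bound of Theorem~\ref{th:bound} over $k$ gives
\[
\E[s_i(n)]\le1+\frac{\Lambda'^2\log n}{2(\Delta_i-2\epsilon)^2}+\frac{11\Lambda^2}{\epsilon^2}.
\]
Letting $n\to\infty$ and then $\epsilon\to0$ yields $C^*\le\Lambda'^2/2$.

\textbf{Lower bound.} An arm with $Y\sim\mathrm{Ber}(p)$ has value $\Phi(p)=Gf(p,\sqrt{p(1-p)})$, which is strictly decreasing on $(0,1/2)$. Give arm $1$ the parameter $p$ and every other arm the parameter $q\in(p,1/2)$. Consider a policy with $O(\log n)$ regret on each instance.

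Following \cite{LR}, change the parameter of an arm $i\ge2$ to $p'\in(0,p)$. By Markov's inequality, $\Prb(s_i(n)>n/2)+\Prb'(s_i(n)\le n/2)=O(\log n/n)$. The Bretagnolle--Huber inequality then gives $\E[s_i(n)]\,\kl(q,p')\ge(1-o(1))\log n$. Letting $p'\uparrow p$,
\begin{equation}\label{eq:LR}
\liminf_{n\to\infty}\frac{\R_\pi(n)}{\log n}\ge(K-1)\frac{\Phi(p)-\Phi(q)}{\kl(q,p)}.
\end{equation}
Thus $C^*\ge(\Phi(p)-\Phi(q))^2/\kl(q,p)$. Let $q\downarrow p$ and put $x=\sqrt{p(1-p)}/\lambda$. The two terms of $\Phi'$ have the same sign. Keeping only the one that comes from the denominator,
\[
C^*\ge2p(1-p)\Phi'(p)^2\ge\frac{G^2}{2\lambda^2}(1-p)^{2j}(1-2p)^2\Big(\frac{\alpha x^{\alpha-1}}{(1+x^\alpha)^2}\Big)^2 .
\]
For $\alpha=1$, letting $p\downarrow0$ gives $C^*\ge\Lambda_0^2/2$. For $\alpha=2$ we may assume $\lambda<1/2$, and we choose $p(1-p)=\lambda^2/3$. Then $x=1/\sqrt3$, $p\le2\lambda^2/3$ and $(1-2p)^2=1-4\lambda^2/3$. Hence $C^*\ge(1-4\lambda^2)\Lambda_0^2/2$.\qed

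\section{Lemmas on the Reward Sequence}\label{app:tools}

Let $\bar m,\bar v$ be the empirical mean and standard deviation of the $n$ normalized rewards. Let $\tilde m,\tilde v$ be the mean and standard deviation of the random mixture that gives the law of arm $i$ the weight $s_i(n)/n$. Put $\bar f=f(\bar m,\bar v)$, $\tilde f=f(\tilde m,\tilde v)$ and $\zeta_n=8\sqrt{\log n/n}$. Write $f_i=g_i/G$ and $f_*=g_*/G$.

\begin{lemma}\label{le:fluct}
For every policy, every instance and $n\ge2$, with probability at least $1-1/n$ both $|\bar m-\tilde m|$ and $|\bar v-\tilde v|$ are at most $\zeta_n$. Consequently,
\begin{equation}\label{eq:fluct}
\big|\T_\pi(n)/G-\E[f_*-\tilde f]\big|\le4\zeta_n/\lambda .
\end{equation}
\end{lemma}
\begin{proof}
Let $W_t\in[0,1]$ be a fixed function of the $t$-th normalized reward $Y_t$. Put $S=\sum_tW_t$. Let $\tilde S$ be the sum of the conditional means of the $W_t$, given the past and the arm played. For $|\theta|\le1$ we have $e^{\theta W_t}\le1+(\theta+\theta^2)W_t$, and therefore $\E\exp(\theta(S-\tilde S)-\theta^2\tilde S)\le1$.

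Take $x=5\log n$ and $\theta=\pm1/k$ for $k=1,\dots,n$. With probability at least $1-2ne^{-x}$, we have $|S-\tilde S|\le\tilde S/k+kx$ for all these $k$. The choice $k=\max\{1,\lceil(\tilde S/x)^{1/2}\rceil\}$ gives
\[
|S-\tilde S|\le2\sqrt{\tilde Sx}+x,\qquad\text{and hence}\qquad\big|\sqrt S-\sqrt{\tilde S}\big|\le3\sqrt x .
\]
Apply this to $W_t=Y_t$ and to $W_t=(Y_t-c)^2$ for $c\in\{1/n,2/n,\dots,1\}$. The total failure probability is at most $2n(n+1)n^{-5}\le1/n$.

The first choice gives $|\bar m-\tilde m|\le\min\{1,2\sqrt{x/n}+x/n\}\le3\sqrt{x/n}$. For the second, $(S/n)^{1/2}$ and $(\tilde S/n)^{1/2}$ are $1$-Lipschitz functions of $c\in[0,1]$ whose minima are $\bar v$ and $\tilde v$. So $|\bar v-\tilde v|\le3\sqrt{x/n}+1/n\le\zeta_n$. Finally, \eqref{eq:lip} gives $\E|\bar f-\tilde f|\le3\zeta_n/\lambda+1/n$.
\end{proof}

\begin{lemma}\label{le:moss}
Run \texttt{Pilot-Commit} for any criterion $h$ that satisfies \eqref{eq:lip}, and measure gaps and regret by $h$. Then $\R_\pi(n)/n=\E[\Delta_J]\le352\Lambda\sqrt{K/N}$.
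\end{lemma}
\begin{proof}
The pilot has regret $N\E[\Delta_J]$ by the definition of $J$, which proves the equality. For the inequality we adapt the analysis of MOSS in \cite[Chapter 9]{LS}. Rescale so that $\Lambda=1$; then $\Delta_i\le1$. Put $\beta=K/N$, and let $b_k$ be the bonus in \eqref{eq:index}. All sums over $k$ run over powers of two. Since $ke^{-ky}\le2\int_{k/2}^ke^{-ty}dt$, we have $\sum_kke^{-ky}\le2/y$ for $y>0$.

For a fixed optimal arm let $D=\sup_k(h_*-B_{*,k})_+$. By \eqref{eq:two},
\[
\Prb(D>x)\le\sum_k5e^{-k(b_k^2+x^2)/2}\le5\beta\sum_kke^{-kx^2/2}\le\frac{20\beta}{x^2}.
\]
Thus $\E D\le2\sqrt{20\beta}\le9\sqrt\beta$.

Let $k_i$ be the first power of two $k$ with $B_{i,k}\le h_i+\Delta_i/2$. If $\Delta_i>2D$, then $s_i(N)\le k_i$. Moreover,
\[
k_i\le1+\sum_kk\,\mathbb I\{b_k>\Delta_i/4\}+\sum_kk\,\mathbb I\{\bar h_{i,k}-h_i>\Delta_i/4\}.
\]
As $b_k^2\le2/(\beta k^2)$, the first sum is at most $12/(\Delta_i\sqrt\beta)$. By \eqref{eq:two}, the second has expectation at most $320/\Delta_i^2$. So $\Delta_i\E k_i\le333/\sqrt\beta$ whenever $\Delta_i>\sqrt\beta$. The regret of the pilot is therefore at most $N(2\E D+\sqrt\beta)+333K/\sqrt\beta\le352\sqrt{KN}$.
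\end{proof}

\begin{lemma}\label{le:commit}
Suppose that a policy plays a single, possibly random, arm $J$ after time $\delta n$, where $\delta\le1$. Then $|\tilde m-m_J|\le\delta$ and $\tilde v^2\le v_J^2+\delta$. Moreover,
\[
\T_\pi(n)\le\E[\Delta_J]+3G(\delta/\lambda^2)^{\alpha/2}+4G\zeta_n/\lambda .
\]
\end{lemma}
\begin{proof}
The arms other than $J$ have total weight at most $\delta$, and the variance of the mixture is at most its second moment about $m_J$. This proves the first two claims, and it gives $\tilde v^\alpha\le v_J^\alpha+\delta^{\alpha/2}$. Now $f$ is $2$-Lipschitz in $m$, and it is nonincreasing and $1$-Lipschitz in $(v/\lambda)^\alpha$. Hence $\tilde f\ge f_J-2\delta-(\delta/\lambda^2)^{\alpha/2}$. Use $\delta\le(\delta/\lambda^2)^{\alpha/2}$ and \eqref{eq:fluct}.
\end{proof}

\section{Hard Instances}\label{app:hard}

Fix $d=1/400$. Let $Q(c,v)$ put mass $8v^2$ on each of the points $c\pm1/4$ and the remaining mass on $c$. This law has mean $c$ and standard deviation $v$. We call an outcome other than $c$ a \emph{jump}. Put
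\[
A=(1-\eta/2)^j,\qquad A'=(1-\eta/2-\eta d)^j .
\]
Then $1/4\le A\le1$ and $0.99A\le A'\le A$.

For $0<\epsilon\le d$, set $z_1=3\epsilon$ if $\alpha=1$ and $z_1=3d$ if $\alpha=2$. Define $z$ by $1+z=(1+z_1)A/A'$, so that $z_1\le z$ and $z+\epsilon\le0.021$. Let
\[
v_1=\lambda z_1^{1/\alpha},\qquad v_\pm=\lambda(z\pm\epsilon)^{1/\alpha}.
\]
In instance $I_1$, arm $1$ has law $Q(\frac12+d,v_1)$ and all other arms have law $Q(\frac12,v_+)$. For $i\ge2$, instance $I_i$ is obtained from $I_1$ by giving arm $i$ the law $Q(\frac12,v_-)$. All jump probabilities are below $1/2$.

Arm $1$ has $f$-value $A/(1+z)$, and the other arms have values $A/(1+z\pm\epsilon)$. Thus arm $i$ is the unique best arm of $I_i$, and on each of these instances
\begin{equation}\label{eq:gaps}
f_*\ge1/5,\qquad \Delta_k\ge G\epsilon/5\quad\text{for every suboptimal arm }k.
\end{equation}
The inequality $\kl(p,q)\le(p-q)^2/(q(1-q))$ gives
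\begin{equation}\label{eq:kl}
\mathrm{KL}\big(Q(\tfrac12,v_+),Q(\tfrac12,v_-)\big)\le\frac{32(v_+^2-v_-^2)^2}{v_-^2}\le(160\lambda\epsilon)^2 .
\end{equation}
For $\alpha=1$ the last step uses $v_+^2-v_-^2=4\lambda^2z\epsilon$ and $v_-\ge2\lambda z/3$. For $\alpha=2$ it uses $v_+^2-v_-^2=2\lambda^2\epsilon$ and $v_-^2\ge2d\lambda^2$.

Let $\phi=1-s_1(n)/n$, and write $\Prb_i$ for probability under $I_i$. Call a policy \emph{$\epsilon$-accurate} if $\R_\pi(n)\le Gn\epsilon/80$ on each of $I_1,\dots,I_K$. The next lemma is a truncated form of the averaging argument of \cite{ACFS}.

\begin{lemma}\label{le:explore}
Every $\epsilon$-accurate policy satisfies $\Prb_1\big((\frac{\lambda\xi}{640\epsilon})^2\le\phi\le\frac12\big)\ge\frac12$.
\end{lemma}
\begin{proof}
By \eqref{eq:gaps}, the expected fraction of suboptimal plays is at most $1/16$ on each instance. Hence $\Prb_1(\phi>1/2)\le1/8$, and $\Prb_i(\phi\le1/2)\le1/8$ for $i\ge2$. Put
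\[
\phi_0=\min\Big\{\frac12,\frac{K-1}{8n(160\lambda\epsilon)^2}\Big\}.
\]
Let $\pi'$ follow $\pi$ until $\pi$ requests a play that would bring the total for arms $2,\dots,K$ above $n\phi_0$. From then on, $\pi'$ plays arm $1$. With shared rewards and seed, the event $\{\phi\le\phi_0\}$ for $\pi$ is the event that this switch never occurs. It is determined by the seed and history of $\pi'$.

Under $I_1$, the policy $\pi'$ plays some arm $i\ge2$ at most $n\phi_0/(K-1)$ times in expectation. By \eqref{eq:kl}, the divergence between its histories under $I_1$ and $I_i$ is at most $1/8$. Pinsker's inequality gives $\Prb_1(\phi\le\phi_0)\le1/8+1/4$. Therefore $\Prb_1(\phi_0<\phi\le1/2)\ge1/2$. In particular $\phi_0<1/2$, and $K-1\ge K/2$ then gives $\phi_0\ge(\lambda\xi/(640\epsilon))^2$.
\end{proof}

From now on let $\tau=\xi^{\alpha/(\alpha+1)}$ and $\bar\tau=\min\{1,\tau\}$. Checking $\alpha=1$ and $\alpha=2$ separately shows that
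\begin{equation}\label{eq:tau}
(\xi/\tau)^\alpha=\tau,\qquad \bar\tau^2\le\xi,\qquad \tau\ge n^{-1/3}/\lambda .
\end{equation}

\begin{lemma}\label{le:mix}
(a) On each $I_i$, every policy has $\E[f_*-\tilde f]\ge\R_\pi(n)/(2Gn)$.

(b) There is an absolute constant $c_1>0$ such that, if $\epsilon\le d\bar\tau$, every $\epsilon$-accurate policy has $\E[f_*-\tilde f]\ge c_1\min\{1,(\xi/\epsilon)^\alpha\}$ on $I_1$.
\end{lemma}
\begin{proof}
Let $\omega_k=s_k(n)/n$, $\check v^2=\sum_k\omega_kv_k^2$ and $\check f=f(\tilde m,\check v)$. The law of total variance gives
\begin{equation}\label{eq:total}
\tilde v^2=\check v^2+\phi(1-\phi)d^2,
\end{equation}
so $\tilde f\le\check f$.

(a) We have $f^{1/j}=(1-\eta m)/\rho(v^2)$, where $\rho(x)=(1+(x/\lambda^2)^{\alpha/2})^{1/j}$ is concave. Put $\rho_k=\rho(v_k^2)\in[1,2]$. Jensen's inequality, applied first to $\rho$ and then to $x^j$, gives
\[
\check f\le\bigg(\frac{\sum_k\omega_k\rho_kf_k^{1/j}}{\sum_k\omega_k\rho_k}\bigg)^{j}
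\le\frac{\sum_k\omega_k\rho_kf_k}{\sum_k\omega_k\rho_k}\le f_*-\frac12\sum_k\omega_k(f_*-f_k).
\]
Taking expectations proves (a). This also shows that $\tilde f\le\check f\le f_*$ on every path.

(b) Let $y=\sqrt\phi/\lambda$. On the event of Lemma~\ref{le:explore} we have $\phi\le1/2$ and $y\ge\xi/(640\epsilon)$. Since $\epsilon^2\le d^2\xi$ by \eqref{eq:tau}, we also have $y\ge\epsilon$. Put $\check z=(\check v/\lambda)^\alpha\le1$ and $\tilde z=(\tilde v/\lambda)^\alpha$. Then
\[
f_*-\tilde f\ge f_*\Big(1-\frac{1+\check z}{1+\tilde z}\Big)\ge\frac1{15}\min\{1,\tilde z-\check z\}.
\]
If $\alpha=2$, then \eqref{eq:total} gives $\tilde z-\check z\ge d^2y^2/2$. If $\alpha=1$, it gives $\tilde z^2-\check z^2\ge d^2y^2/2$ and, since $\phi\le y^2$,
\[
\tilde z^2\le9\epsilon^2+\phi(z+\epsilon)^2+d^2y^2\le16y^2 .
\]
Hence $\tilde z-\check z\ge(\tilde z^2-\check z^2)/(2\tilde z)\ge d^2y/16$. In both cases $f_*-\tilde f\ge(d^2/240)\min\{1,y^\alpha\}$ on an event of probability at least $1/2$. Elsewhere $f_*-\tilde f\ge0$.
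\end{proof}

A second construction, which does not involve $L$, handles very small regularizers.

\begin{lemma}\label{le:floor}
There are absolute constants $c_2,n_0>0$ with the following property. For $n\ge\max\{K,n_0\}$ and every policy, some instance has $m_i\in\{\frac12,\frac12+d\}$ for all $i$, contains a riskless arm, and satisfies $\Prb(\bar v\ge c_2(K/n)^{1/4})\ge1/3$.
\end{lemma}
\begin{proof}
Put $\kappa=K/n$, $N_1=\lceil\sqrt{Kn}/4\rceil$ and $p=K/(24N_1)$. Then $2N_1-1\le n$ and $\sqrt\kappa/24\le p\le1/6$. Split the arms into two groups, each of size at least $K/3$. In a base instance the groups have laws $Q(\frac12,v)$ and $Q(\frac12+d,v)$, with jump probability $16v^2=p$.

Let $T\le n$ be the first time at which one group has been played $N_1$ times. In the base instance, one of the groups is the first to reach this count with probability at least $1/2$. Call it $\mathcal G$. The other group is played at most $N_1$ times by time $T$, so it contains an arm $i$ with $\E[s_i(T)]\le3N_1/K$. The expected number of jumps of this arm by time $T$ is at most $3N_1p/K=1/8$.

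Now make arm $i$ constant at its mean. Couple the two runs so that they agree until arm $i$ jumps in the base run. In the new instance, $\mathcal G$ is then played at least $N_1$ times with probability at least $3/8$. Consider this event. If $\mathcal G$ has weight at least $1/2$, the variance within arms gives $\tilde v^2\ge v^2/2\ge\sqrt\kappa/768$. Otherwise the variance between the groups gives $\tilde v^2\ge d^2N_1/(2n)\ge d^2\sqrt\kappa/8$. In both cases $\tilde v\ge d\kappa^{1/4}/3$. Since $\zeta_n=o(n^{-1/4})$, Lemma~\ref{le:fluct} proves the claim with $c_2=d/6$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

Set $C_0=1056$ and $\Psi=\min\{1,\tau+(\xi/r)^\alpha\}$. All constants in this appendix are absolute.

\textbf{Upper bounds.} Every policy has $\R_\pi(n)\le Gn$ and $\T_\pi(n)\le G$. By Lemma~\ref{le:moss} and $\Lambda\le3G/\lambda$, \texttt{Pilot-Commit} has
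\[
\R_\pi(n)/n=\E[\Delta_J]\le C_0G\lambda^{-1}\sqrt{K/N}.
\]
The choice $N=n$ proves the upper bound in \eqref{eq:Rstar}. It also proves the one in \eqref{eq:Tstar} when $\xi>1$, because then $\Psi=1$.

For $\xi\le1$, put $\epsilon=\min\{r/C_0,\tau\}$ and $N=\lceil K/(\lambda\epsilon)^2\rceil$. Since $\lambda\xi\le\epsilon\le1$, we have $K\le N\le n$. Moreover $\R_\pi(n)\le C_0Gn\epsilon\le rGn$ and $N/n\le2(\lambda\xi/\epsilon)^2$. Lemma~\ref{le:commit} and \eqref{eq:tau} now give
\[
\T_\pi(n)/G\le C_0\epsilon+6(\xi/\epsilon)^\alpha+4\zeta_nn^{1/3}\tau=O\big(\tau+(\xi/r)^\alpha\big).
\]

\textbf{Lower bound in \eqref{eq:Rstar}.} For $\epsilon=\min\{d,\lambda\xi/640\}$, the event in Lemma~\ref{le:explore} is empty. So no policy is $\epsilon$-accurate, and $\R^*\ge Gn\epsilon/80$.

\textbf{Lower bound in \eqref{eq:Tstar} for $\lambda\ge n^{-1/3}$.} Let $\sup\R_\pi(n)\le rGn$, and take $\epsilon=\min\{80r,d\bar\tau\}$. We claim that $\E[f_*-\tilde f]\ge c_3\Psi$ on one of $I_1,\dots,I_K$, for some $c_3>0$.

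If $\pi$ is $\epsilon$-accurate, the claim follows from Lemma~\ref{le:mix}(b), because
\[
(\xi/\epsilon)^\alpha\ge\max\big\{(\xi/(80r))^\alpha,\tau\big\}.
\]
If it is not, then $\epsilon<80r$, so $\epsilon=d\bar\tau$ and $r>d\bar\tau/80$. By \eqref{eq:tau}, this implies $\Psi\le(1+(80/d)^2)\bar\tau$. On an instance that violates accuracy, Lemma~\ref{le:mix}(a) gives $\E[f_*-\tilde f]\ge d\bar\tau/160$. This proves the claim.

Since $\lambda\ge n^{-1/3}$, \eqref{eq:tau} gives $\Psi\ge\bar\tau\ge n^{-1/3}/\lambda$. By \eqref{eq:fluct},
\[
\sup\T_\pi(n)\ge G\big(c_3-4\zeta_nn^{1/3}\big)\Psi\ge c_3G\Psi/2\qquad\text{for }n\ge n_0 .
\]

\textbf{Lower bound in \eqref{eq:Tstar} for $\lambda<n^{-1/3}$.} Use the instance of Lemma~\ref{le:floor}. Its riskless arm gives $f_*\ge0.99A$. With probability at least $1/3$, we have $\bar f\le\lambda/\bar v\le n^{-1/12}/c_2$. Since $\tilde m\ge1/2$, Lemma~\ref{le:fluct} also gives $\bar f\le A+2\zeta_n$ with probability at least $1-1/n$. Therefore
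\[
\T_\pi(n)/G\ge\Big(0.99-\frac23\Big)A-2\zeta_n-\frac1n-\frac{n^{-1/12}}{c_2}\ge\frac1{20}\ge\frac{\Psi}{20}
\]
for $n\ge n_0$.\qed

\section{Proof of Theorem~\ref{th:logpol}}\label{app:logpol}

\textbf{Lower bound.} Let $\pi$ satisfy \eqref{eq:logpol}, and take $\epsilon=20G^{-1}\sqrt{CK\log n/n}$. For large $n$ we have $\epsilon\le dn^{-1/3}\le d\bar\tau$. By \eqref{eq:gaps}, the regret on each $I_i$ is at most $5CK\log n/(G\epsilon)=Gn\epsilon/80$. So $\pi$ is $\epsilon$-accurate. The ratio $\xi/\epsilon$ is a fixed multiple of $(\log n)^{-1/2}$. Lemma~\ref{le:mix}(b) and \eqref{eq:fluct} give the result.

\textbf{Upper bound.} Run successive elimination \cite{EMM} for $k_0=\lceil n/(K\log n)\rceil$ rounds, where $n$ is large enough that $Kk_0\le n$. Put $x_k=\sqrt{2\log(5n^2)/k}$. In round $k$, play each surviving arm once, and drop the arms whose estimate is more than $2\Lambda x_k$ below the best surviving estimate. After round $k_0$, commit to the survivor $J$ with the best estimate.

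By Theorem~\ref{th:bound}, with probability at least $1-1/n$ we have $|\bar g_{i,k}-g_i|<\Lambda x_k$ for all $i$ and all $k\le k_0$. On this event every optimal arm survives, and a suboptimal arm $i$ is played at most $1+32\Lambda^2\log(5n^2)/\Delta_i^2$ times before the commitment. Also, $J=i$ then requires $\bar g_{i,k_0}\ge\bar g_{*,k_0}$, which has probability at most $10\exp(-k_0\Delta_i^2/(8\Lambda^2))$. Using $e^{-x}\le1/x$,
\[
\E[s_i(n)]\le2+\frac{32\Lambda^2\log(5n^2)+80\Lambda^2K\log n}{\Delta_i^2}.
\]
As $\Delta_i\le G$, the policy is logarithmic. Furthermore, uniformly over instances,
\[
\E[\Delta_J]\le\frac Gn+\sum_i10\Delta_ie^{-k_0\Delta_i^2/(8\Lambda^2)}=O(k_0^{-1/2}).
\]
Apply Lemma~\ref{le:commit} with $\delta=Kk_0/n=O(1/\log n)$.\qed

\section{Proof of Theorem~\ref{th:floor}}\label{app:floor}

The first part is Lemma~\ref{le:floor}, since $\sqrt{\bar V_\pi(n)}=w\bar v$.

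For the second, let $h(m,v)=-wv/(u-wm)=-\sigma/\mu$. This criterion is decreasing in $v$. It satisfies \eqref{eq:lip} with $\Lambda=uw/l^2$, because $|\partial_vh|\le w/l$ and $|\partial_mh|\le w^2/(2l^2)$. Run \texttt{Pilot-Commit} for $h$ with $N=\lceil\sqrt{Kn}\rceil$, so that $\delta=N/n\le2\sqrt{K/n}$. Lemma~\ref{le:moss} gives $\E[h_*-h_J]\le352\Lambda(K/n)^{1/4}$.

The bounds on means and standard deviations in Lemmas~\ref{le:fluct} and~\ref{le:commit} do not depend on the criterion. They give
\[
h(\tilde m,\tilde v)\ge h_J-\Lambda\sqrt\delta,\qquad
\E|h(\bar m,\bar v)-h(\tilde m,\tilde v)|\le\Lambda(\zeta_n+1/n).
\]
Each of the three errors is at most an absolute multiple of $\Lambda(K/n)^{1/4}$.\qed

\section{Proof of Theorem~\ref{th:bai}}\label{app:bai}

\textbf{Upper bound.} In a phase with active set $\mathcal A$, each estimate uses a deterministic number $k\ge n/(2|\mathcal A|R)$ of samples. This holds whether or not earlier samples are reused. If the best arm is dropped, at least $|\mathcal A|/2$ other arms have estimates at least as large. One of them has rank $i\ge|\mathcal A|/2$, so $\Delta_i^2\ge|\mathcal A|/(2H_2)$. By Theorem~\ref{th:bound}, a fixed arm with such a gap has an estimate at least that of the best arm with probability at most
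\[
10e^{-k\Delta_i^2/(8\Lambda^2)}\le10e^{-n/(32\Lambda^2H_2R)}.
\]
Sum over the arms and the phases.

\textbf{Lower bound.} Let $H\ge25K/(Gd)^2$ and $\epsilon=5G^{-1}\sqrt{K/H}\le d$. By \eqref{eq:gaps}, each $I_i$ has $H_2\le H$. Under $I_1$, some arm $i\ge2$ is played at most $2n/K$ times in expectation. By \eqref{eq:kl} and $\Lambda\le3G/\lambda$, the divergence between the histories under $I_1$ and $I_i$ is at most
\[
\frac{2n}K(160\lambda\epsilon)^2\le\frac{450\cdot160^2\,n}{\Lambda^2H}.
\]
Apply the Bretagnolle--Huber inequality to the event that arm $1$ is not recommended. The two error probabilities sum to at least $\frac12\exp(-450\cdot160^2n/(\Lambda^2H))$, and one of them is at least half of this.\qed

\end{document}
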